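# Learning Asynchronous PDFA by Underestimating Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that PDFA with exponentially distributed transition times are PAC learnable in Kullback–Leibler divergence, with a smaller sample bound than the one announced by Balle, Castro and Gavaldà. The learner underestimates every rate, so the likelihood ratio can be bounded pointwise. It needs neither the distinguishability nor the expected length of the target, but it does use the accuracy parameter. We show that the announced bound cannot be met when this parameter is also withheld.

## 1 Motivation

Probabilistic deterministic finite automata (PDFA) can be learned efficiently when their states are well separated. Ron et al. [12] proved this for acyclic automata, and Clark and Thollard [6] for general ones, both in Kullback–Leibler (KL) divergence. Castro and Gavaldà [5] reduced the knowledge of the target that the learner needs. Palmer and Goldberg [11] simplified the algorithm by working with the weaker variation distance. Incremental learners are analyzed in [7,2,3].

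Balle, Castro and Gavaldà [1] introduced *asynchronous PDFA* (AsPDFA), whose transitions take exponentially distributed times. Their main result [1, Theorem 2] is that a polynomial-time learner returns, with probability at least $1-\delta$, an AsPDFA within KL divergence $\epsilon$ of the target once the sample size exceeds

$$\tilde O\left(\frac{n^5L^9|\Sigma|^3}{\epsilon^6\mu^2}\cdot\ln\frac1\delta\cdot\ln^3\frac{\lambda_{\max}}{\lambda_{\min}}\right).\tag{1}$$

Here $n$ bounds the number of states, $L$ bounds the expected length, $\mu$ is the distinguishability, and the rates lie in $[\lambda_{\min},\lambda_{\max}]$. The learner is given neither $\mu$ nor $L$. The algorithm and proof are only outlined in [1], so we read the theorem as asserting that such a learner exists. The outline combines an analysis of frequent states and transitions, concentration bounds for each kind of parameter, an exact formula for the divergence, and the bounding techniques of [6].

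The statement needs one correction: the inputs listed in [1] omit $\epsilon$. If the learner may depend on $\epsilon$, as is usual in PAC learning, the theorem is true, and Theorem 1(a) proves it with a smaller bound. If it may not, the theorem is false for every algorithm (Theorem 2), but it holds once a term $\tilde O(\mu^{-3}\ln(1/\delta))$ is added to (1) (Theorem 1(b)).

Several ingredients are borrowed. State merging, smoothing and the ground state come from [12,6], and symbol probabilities are compared along individual strings in [12]. Growing the graph in one pass follows [7,2], and uniform convergence over prefixes is used in [2]. Drawing outcomes in advance is a classical device for Markov chains [4]. Counting visits to the unknown part of a model is familiar from mistake bounds [9] and reinforcement learning [8]. The simplification comes from combining these with one-sided rate estimates, and from estimating every parameter with the same fixed number of independent observations.

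## 2 Results

Our notation follows [1]. Let $\xi$ be the terminal symbol, $\Sigma'=\Sigma\cup\{\xi\}$ and $s=|\Sigma'|\ge2$. An AsPDFA starts in state $q_0$. In state $q$ it emits $\sigma\in\Sigma'$ with probability $\gamma(q,\sigma)$, together with a fresh duration $t\sim\mathrm{Exp}(\lambda_{q,\sigma})$. It stops if $\sigma=\xi$, and moves to $\tau(q,\sigma)$ otherwise. The output is a *temporal string* $x$. Its *word* is its sequence of symbols, and its length $|x|$ counts all steps, including the last.

The density $f(x)$, with respect to counting measure on words and Lebesgue measure on durations, is the product over the steps of $\gamma(q,\sigma)\lambda_{q,\sigma}e^{-\lambda_{q,\sigma}t}$. For a hypothesis $\hat A$ with density $\hat f$, we have $\mathsf{KL}(A\|\hat A)=\mathbb E_{x\sim A}\ln(f(x)/\hat f(x))$.

Let $D_q$ be the distribution of the word generated from $q$. Write $D[u]$ for the probability under $D$ of beginning with $u\in(\Sigma')^*$, and put $\|D-D'\|=\sup_u|D[u]-D'[u]|$.

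The target $A$ has at most $n$ states and rates in $[\lambda_{\min},\lambda_{\max}]$. As in [6], the expected length from every state is at most $L$, which we take to be an integer, and any two distinct states give some word probabilities that differ by at least $\mu\in(0,1]$. Since words end in $\xi$, this implies $\|D_q-D_{q'}\|\ge\mu$ for $q\ne q'$. We take $\epsilon,\delta\in(0,1)$, read logarithms in asymptotic bounds as at least 1, and set

$$\rho=\ln(s\lambda_{\max}/\lambda_{\min}),\qquad b=\ln(7ns/\delta).$$

The learnability proof uses one outside result, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10]: if $\hat F$ is the empirical distribution function of $k$ independent real variables with arbitrary common distribution function $F$, then $\Pr(\sup|\hat F-F|>a)\le2e^{-2ka^2}$ for all $a>0$.

In place of a formula for the divergence, we use the following observation about a single step:

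$$\hat\lambda\le\lambda\quad\Longrightarrow\quad\frac{\gamma\lambda e^{-\lambda t}}{\hat\gamma\hat\lambda e^{-\hat\lambda t}}\le\frac{\gamma}{\hat\gamma}\cdot\frac{\lambda}{\hat\lambda}\quad\text{for all }t\ge0.\tag{2}$$

**The algorithm.** The procedure `Grow` receives $m$ examples and an integer $k$ with $32b<k\le m$. (For other $k$ it returns only the ground state of Step 4.) Put $\eta=\sqrt{2b/k}<1/4$.

The procedure maintains a graph in which each node $v$ stores a word distribution $\hat D_v$. Each pair $(v,\sigma)$ with $\sigma\in\Sigma'$ is *open* or *closed*. The pairs of a new node are open, and each has an empty *bucket*.

1. Create the root, storing the empirical distribution of the words of the first $k$ examples.
2. Follow each later example from the root along closed pairs. If it meets an open pair, it *exits* there: add to that bucket the duration of this step and the word that follows it, and go to the next example.
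3. As soon as the bucket of $(v,\sigma)$ has $k$ entries, close the pair. Give it the rate $\hat\lambda_{v,\sigma}=(\ln2-\eta)/t^*$, where $t^*$ is the $\lceil k/2\rceil$-th smallest duration in the bucket. If $\sigma\ne\xi$, let $\hat D$ be the empirical distribution of the words in the bucket. Direct the pair to a node $v'$ with $\|\hat D-\hat D_{v'}\|\le2\eta$ or, if there is none, to a new node storing $\hat D$.
4. At the end, set $\hat\gamma(v,\sigma)=(\hat D_v[\sigma]+\eta)/(1+s\eta)$. Add a *ground state* that emits each symbol with probability $1/s$ and rate $\lambda_{\min}$, looping until it stops. Give each open pair the rate $\lambda_{\min}$ and, if its symbol is not $\xi$, direct it to the ground state.

Every state has positive stopping probability, so the result $\hat A$ is an AsPDFA. There are at most $m$ nodes, and each comparison involves only the prefixes of $2k$ stored words. With unit-cost real arithmetic, the running time is therefore polynomial in $s$, $m$ and the lengths of the examples.

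**The analysis.** For a fresh $x\sim A$, let $Z(x)$ be the number of steps from its exit from the final graph onwards, including the exit step. Put $Z(x)=0$ if $x$ does not exit, and let $p=\Pr(Z>0)$.

**Proposition 1.** *Suppose $k\le m$ and $\eta<\mu/4$. With probability at least $1-(4ns+3)e^{-b}$, the hypothesis has at most $n+1$ states and*

$$p\le\frac{4nsk}{m},\qquad\mathsf{KL}(A\|\hat A)\le5s\eta L+\rho\,\mathbb EZ.\tag{3}$$

*Proof. The estimates.* For each transition $(q,\sigma)$ of $A$, draw in advance an infinite list of independent entries. An entry consists of a duration from $\mathrm{Exp}(\lambda_{q,\sigma})$ and, if $\sigma\neq\xi$, an independent temporal string generated from $\tau(q,\sigma)$.

Generate the first $k$ examples directly. Generate each later one by running $A$ with fresh randomness until it stops or chooses a symbol that exits the current graph. If it exits on the transition $(q,\sigma)$ of $A$, complete it with the next unused entry of that list. This entry is independent of everything generated so far, so the examples are independent with law $A$.

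Apply DKW with $a=\eta/2$ to the words of the first $k$ examples, and separately to the durations and to the words in the first $k$ entries of each list. For words use the lexicographic order. Being countable, it embeds in $\mathbb R$, and the words with a given prefix form an interval. Hence, except with probability $(4ns+2)e^{-b}$, each of these empirical word distributions is within $\eta$ of the true one in $\|\cdot\|$, and each of the medians satisfies $|e^{-\lambda t^*}-1/2|\le\eta/2$, where $\lambda$ is the true rate. Call this event $E$.

On $E$ we have $\ln2-\eta\le\lambda t^*\le\ln2+2\eta$. Since $\eta<1/4$, the estimate $\hat\lambda=(\ln2-\eta)/t^*$ satisfies

$$1\le\lambda/\hat\lambda\le1+7\eta.\tag{4}$$

*The graph.* On $E$, we claim that the nodes can be identified with distinct states of $A$, the root with $q_0$, so that $\|\hat D_v-D_v\|\le\eta$ and each closed pair $(v,\sigma)$ with $\sigma\ne\xi$ leads to $\tau(v,\sigma)$.

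This holds after Step 1. As long as it holds, the bucket of $(v,\sigma)$ records exactly the used entries of the list of $(v,\sigma)$. So when the bucket fills, its rate satisfies (4) and, if $\sigma\neq\xi$, we have $\|\hat D-D_q\|\le\eta$ for $q=\tau(v,\sigma)$. Then $\|\hat D-\hat D_{v'}\|$ is at most $2\eta$ if $v'=q$, and at least $\mu-2\eta>2\eta$ otherwise. Thus Step 3 directs the pair to $q$, creating this node exactly when it is absent. The claim follows by induction.

*The exits.* Let $X_i$ indicate that example $i$ exits, counting the first $k$ examples as exiting. Let $p_i$ be the probability that $X_i=1$ given the earlier examples. Closed pairs never change, so $p_i\ge p$. Moreover,

$$\mathbb E\big[e^{p_i/2-X_i}\mid\text{earlier examples}\big]=e^{p_i/2}\big(1-(1-1/e)p_i\big)\le1.$$

The product of these variables has expectation at most 1. By Markov's inequality, $mp/2\le\sum_iX_i+b$ except with probability $e^{-b}$. On $E$ there are at most $ns$ buckets, so $\sum_iX_i\le(ns+1)k$. As $b\le k$ and $ns\ge2$, this gives $p\le4nsk/m$.

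*The divergence.* On $E$, every node satisfies $\gamma(v,\sigma)=D_v[\sigma]\le(1+s\eta)\hat\gamma(v,\sigma)$. By (2) and (4), a step along a closed pair contributes to $f(x)/\hat f(x)$ a factor of at most $(1+s\eta)(1+7\eta)\le e^{5s\eta}$. Each of the other $Z(x)$ steps has $\hat\lambda=\lambda_{\min}$ and $\gamma/\hat\gamma\le\max(1+s\eta,s)=s$, so by (2) it contributes at most $e^\rho$. Therefore

$$\ln\big(f(x)/\hat f(x)\big)\le5s\eta|x|+\rho Z(x).$$

Taking expectations finishes the proof. ∎

It remains to choose $k$ without knowing $\mu$ or $L$.

**Theorem 1.** *Given $\Sigma,n,\delta,\lambda_{\min},\lambda_{\max}$ and a sample $S$ from $A$, one can compute an AsPDFA $\hat A$ that satisfies $\mathsf{KL}(A\|\hat A)<\epsilon$ with probability at least $1-\delta$ whenever $|S|>N$, where:*

*(a) if $\epsilon$ is also given,*

$$N\in\tilde O\left(\Big(\frac{nsL\rho}{\epsilon\mu^2}+\frac{ns^3L^3\rho^2}{\epsilon^3}\Big)\ln\frac1\delta\right);$$

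*(b) with no further input, $N=b\cdot\max(6/\mu,\ 27nsL\rho/\epsilon)^3$.*

*In both cases the running time is polynomial in $|S|$ and the lengths of the examples.*

*Proof.* (a) Put $m=\lfloor|S|/2\rfloor$, $r=m/b$ and $\theta=\sqrt{2/r}$. Let $\ell$ be the least positive integer such that at most a fraction $\theta$ of the first $m$ examples are longer than $\ell$. Run `Grow` on the next $m$ examples with

$$k=\left\lfloor\frac{\epsilon m}{12ns\rho\ell}\right\rfloor.$$

Let $C$ be a large absolute constant. For a suitable $N$ of the stated order, $|S|>N$ implies $r>2$ and

$$\frac r{\log_2(8r)}\ge C\Big(\frac{nsL\rho}{\epsilon\mu^2}+\frac{ns^3L^3\rho^2}{\epsilon^3}\Big).\tag{5}$$

Apply DKW to the first $m$ lengths. Except with probability $2e^{-b}$, we have $\Pr(|x|>\ell)\le3\theta/2$ and $\Pr(|x|\ge\ell)>\theta/2$. By Markov's inequality, $A$ stops within $2L$ steps with probability at least $1/2$ from any state. Hence $\Pr(|x|\ge\ell)\le2^{1-\ell/(2L)}$, and so $\ell\le L\log_2(8r)$.

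Now (5) gives $k+1>(Cb/12)(\mu^{-2}+s^2L^2\rho\,\epsilon^{-2})$. For large $C$ this yields $\eta<\mu/4$ and $5s\eta L<\epsilon/3$. Also $k\le m$, so Proposition 1 applies conditionally on the first $m$ examples.

A string still running after $\ell$ steps has at most $L$ further steps in expectation, so $\mathbb EZ\le\ell p+3\theta L/2$. By (3) and the choice of $k$, we have $\rho\ell p\le\epsilon/3$. By (5), $r\ge CL^2\rho^2/\epsilon^2$, so $3\theta L\rho/2<\epsilon/3$. Thus (3) gives $\mathsf{KL}(A\|\hat A)<\epsilon$. The total failure probability is at most $(4ns+5)e^{-b}\le\delta$.

(b) Put $m=|S|$ and $u=(m/b)^{1/3}$, and run `Grow` with $k=\lceil bu^2\rceil$. Then $k\le2m/u\le m$ and $\eta\le\sqrt2/u<\mu/4$. At most $L$ steps follow an exit in expectation, so $\mathbb EZ\le(1+L)p\le16nsL/u$. Using (3) and $\rho\ge\ln2$, we get $\mathsf{KL}(A\|\hat A)\le27nsL\rho/u<\epsilon$. ∎

This completes the proof of learnability. The next result serves only to show that the input $\epsilon$ in part (a) cannot be dropped.

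**Theorem 2.** *No algorithm that receives only $\Sigma,n,\delta,\lambda_{\min},\lambda_{\max}$ and $S$, and outputs an AsPDFA, achieves the sample bound (1) for all targets and all $\epsilon$. This holds regardless of running time.*

*Proof.* Suppose there is such an algorithm. Let $d$ be a large multiple of 13, and put

$$M=2^{d/13},\quad m=M^{14},\quad\alpha=M^{-2},\quad\mu=M^{-13/2},\quad R=M^{16}.$$

Run it on $m$ examples with $\Sigma=\{0,1\}$, $n=d+3$, $\delta=1/4$, $\lambda_{\min}=1$ and $\lambda_{\max}=R$.

*The targets.* In every target, $q_0$ emits $0$ with probability $\alpha$ and otherwise stops. Every other state either stops or emits a fair bit. In the target $A$, the state $q_0$ leads to a state $q$ that stops with probability $1/d$ and otherwise loops. All rates of $A$ equal $R$.

For $w\in\{0,1\}^d$, the target $A_w$ has further states $z_0,\dots,z_d$, and $q_0$ leads to $z_0$. The state $z_i$ stops with probability $1/d+(i+1)\mu$. It moves to $z_{i+1}$ if $i<d$ and it emits $w_{i+1}$, and to $q$ on any other bit. The rates out of $z_d$ equal 1, and all others equal $R$.

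All these targets admit $L=d$. Stopping probabilities show that $A$ is $1/2$-distinguishable and $A_w$ is $\mu$-distinguishable. So (1) is at most $d^{O(1)}M^{12}$ for $A$ with $\epsilon=\alpha/72$, and at most $d^{O(1)}M^{13}$ for $A_w$ with $\epsilon=1/2$. Both are less than $m$, so both guarantees apply.

*The samples are close.* Let $A'_w$ be $A_w$ with all rates set to $R$. Samples of size $m$ from these two can be coupled to agree unless $z_d$ is reached, which has probability at most $m\alpha2^{-d}=1/M$. The divergence between Bernoulli laws with means $a'$ and $a$ is at most $(a'-a)^2/(a(1-a))$. The chain rule therefore gives

$$m\,\mathsf{KL}(A'_w\|A)=O(m\alpha d^4\mu^2)=O(d^4/M).$$

By Pinsker's inequality ($\mathrm{TV}\le\sqrt{\mathsf{KL}/2}$), the laws of the samples from $A$ and $A_w$ are at total variation distance $o(1)$, uniformly in $w$.

*The guarantees conflict.* Call $\hat A$ *fast at $w$* if it has a path labeled $0w0$ from its initial state whose last step has rate $\hat\lambda\ge R/2$. Under both $A$ and $A_w$, the prefix $0w0$ has probability $(1/e+o(1))\alpha2^{-d-1}\ge\alpha2^{-d}/6$. If $\hat A$ lacks this path, the divergence is infinite. Otherwise, in the chain rule for the divergence, the duration of the last step contributes the probability of the prefix times $\ln(\lambda/\hat\lambda)+\hat\lambda/\lambda-1$. All terms in the chain rule are nonnegative.

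For the target $A$, each $w$ at which $\hat A$ is not fast contributes more than $\alpha2^{-d}/36$, because $\ln2-1/2>1/6$. So with probability at least $3/4$, the output is fast at half of the strings $w$ or more. Hence there is a fixed $w$ at which it is fast with probability at least $3/8$.

On a sample from $A_w$, the output is then fast at $w$ with probability at least $3/8-o(1)>\delta$. Whenever this happens,

$$\mathsf{KL}(A_w\|\hat A)\ge\frac{\alpha2^{-d}}6\cdot\frac R4=\frac M{24}>\frac12,$$

a contradiction. ∎

## 3 Discussion

Compared with (1), Theorem 1(a) lowers the degree in $n$ from 5 to 1, in $L$ from 9 to 3, in $1/\epsilon$ from 6 to 3, and in $\ln(\lambda_{\max}/\lambda_{\min})$ from 3 to 2. No degree increases. The proof uses distinguishability only through $\|D_q-D_{q'}\|\ge\mu$, so separation of prefix probabilities is enough.

Three parts of the route taken in [6,5,1] are no longer needed. The pointwise bound replaces the decomposition of the divergence over pairs of states, together with the estimates of their weights. Counting bucket entries replaces the classification of states and transitions by frequency. Finally, one application of DKW per list of words or durations controls the merge test, the symbol probabilities and the rates.

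Theorem 2 comes from the asymmetry behind (2). Underestimating a rate by a factor $R$ costs about $\ln R$, whereas overestimating it costs about $R$. A wrong merge can thus be expensive even on a path that never occurs in the sample. Knowing $\epsilon$ tells the learner how much it can afford to leave to the ground state instead.
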